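# Saturation Regions and the Probability of Unstable Saturation in Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix one constraint of a linear inequality system in $\mathbb R^n$ and study the set of cost vectors for which it is saturated. When the constraint is binding on a nonempty bounded proper face of the feasible set, we determine all the possible shapes of this set. We do the same, jointly, for the sets of costs for which the constraint is weakly saturated or cannot be eliminated. For an arbitrary nonempty face and a random cost with a density, we compute the supremum of the probability that the classification of the constraint is unstable. It is $0$ if $n=2$ and can be $1$ if $n\ge3$. For $m\ge n+4$ constraints, fixed $n\ge 3$ and a standard Gaussian cost, the worst-case probability that some perturbation of size less than $\varepsilon$ changes the classification is of exact order $\min\{1,\varepsilon m^{\lfloor (n-1)/2\rfloor}\}$.

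## 1. Introduction

A constraint which is slack on the whole optimal set of a solvable linear optimization problem carries no information about that set, and it is tempting to discard it before re-optimizing. If the cost vector is known only approximately, this decision is no more reliable than the classification on which it rests. This paper fixes the constraint, lets the cost vary, and asks two questions. Which sets of costs can make the constraint binding at optimality? How likely is a random cost to fall on, or near, the boundary of such a set?

Consider the consistent problem

$$
\begin{aligned}
(\mathrm P(c))\quad &\inf\ c'x,\\
&\text{s.t. } a_t'x\ge b_t,\quad t\in T,
\end{aligned}
$$

in $\mathbb R^n$, $n\ge2$, with feasible set $F$, optimal set $F^*(c)$ and value $v(c)$. The index set $T$ is finite in linear programming (LP) and infinite in linear semi-infinite programming (LSIP). Fix $s\in T$ with $a_s\ne0_n$, and let $H=\{x\mid a_s'x=b_s\}$. Following Goberna, Jornet and Molina (Ref. 1), the constraint $a_s'x\ge b_s$ is *saturated* if $F^*(c)\cap H\neq\emptyset$. It is then *strongly* saturated if $F^*(c)\subset H$, and *weakly* saturated otherwise. It is *stably* saturated (nonsaturated) if it is saturated (nonsaturated, respectively) for all the costs in a neighborhood of $c$.

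We call the set $S$ of costs for which the constraint is saturated its *saturation region*. It is convenient to admit the cost $c=0_n$. The classification is unstable precisely on $U:=\operatorname{bd}S$.

The notion of saturation goes back to Boot (Ref. 2). Ref. 1 proves that, for quasipolyhedral $F$, stable saturation amounts to strong saturation with a bounded optimal set. Its Example 3.1 shows that this equivalence fails in general. In that example, however, each constraint is saturated along a single ray of costs, so that a given constraint is unstable with probability zero. Later work characterized the constraints which are saturated in every solvable problem (Ref. 3) and those which can be eliminated for all values of the parameters (Ref. 4).

Genericity results suggest that $U$ should always be negligible. Over any convex set, almost every linear objective has at most one minimizer, and this minimizer is nondegenerate (Ref. 5). Over a compact convex semialgebraic set, the minimizer lies moreover on a stable active manifold (Ref. 6). We shall see that $U$ need not be negligible at all.

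In Section 3 we assume that the face $F\cap H$ is nonempty, bounded and different from $F$. We show that the saturation regions are then exactly the closed cones, convex or not, which are invariant under the addition of nonnegative multiples of $a_s$ and do not contain $-a_s$. Proposition 3.1 describes at the same time all the possibilities for weak saturation and for the effect of eliminating the constraint. The condition on weak saturation is akin to the description of the nondifferentiability sets of convex functions due to Zajíček and Pavlica (Refs. 7 and 8). Here the hypersurfaces involved must also touch a prescribed region from outside.

In Section 4 the cost is random, with a density, and the face $F\cap H$ is any nonempty closed convex subset of $H$. Proposition 4.1 shows that the supremum of the probability of $U$, over all the systems with this face, equals the probability that the problem restricted to the face is solvable but has no strongly unique solution. Thus, instability has probability zero in the plane. In $\mathbb R^3$ its probability can be arbitrarily close to one, even with $C^\infty$ data and a Slater point. We also show that, when the other constraints are fixed, this can occur for only countably many values of $b_s$.

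In LP the set $U$ is null, and the question becomes quantitative. Let $\gamma$ be the standard Gaussian measure. Let $U(\varepsilon)$ be the set of those $c$ such that the open Euclidean ball with center $c$ and radius $\varepsilon$ meets both $S$ and its complement. In Section 5 we prove that, for $n\ge3$, $m\ge n+4$ and $r=\lfloor (n-1)/2\rfloor$, the supremum $\Pi(n,m,\varepsilon)$ of $\gamma(U(\varepsilon))$ over the systems with at most $m$ constraints satisfies

$$
\frac1{16}\min\Big\{1,\ \varepsilon\Big(\frac m{7r}\Big)^r\Big\}\ \le\ \Pi(n,m,\varepsilon)\ \le\ \min\Big\{1,\ 2\varepsilon\Big(\frac{em}r\Big)^r\Big\}.\tag{1}
$$

The closest results count the changes of the optimal *vertex* along a line of costs. This number can be exponential in $n$ (Ref. 9), and its maximum has order $m^{\lfloor n/2\rfloor}$ for fixed $n$ (Ref. 10). It can be exponential even for a random line, by an argument of Welzl (see Ref. 11). For 0/1 polytopes, probabilistic bounds on the stability radius of the optimal vertex are given in Ref. 12. A change of vertex need not affect a given constraint, and the exponent in (1) is smaller than $\lfloor n/2\rfloor$ when $n$ is even. Moreover, a bound valid for every $\varepsilon$ requires changes which are evenly spaced as well as numerous.

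## 2. Preliminaries

We use the notation of Ref. 1. In particular, $O^+C$ is the recession cone of a convex set $C$, and $D(C,x)^0$ is the positive polar of its cone of feasible directions at $x$, i.e., the set of costs which are minimized on $C$ at $x$. A *cone* contains the origin but need not be convex. *Null* refers to Lebesgue measure; recall that the boundary of a convex set is null. A *d.s. function* is a difference of two finite sublinear functions. Such functions are Lipschitz, and they form a vector space which is closed under finite maxima.

Let $F_s$, $F_s^*(c)$ and $v_s(c)$ be the feasible set, the optimal set and the value of the problem obtained by eliminating the constraint $s$. Besides $S$, we consider the regions

$$
\begin{aligned}
W&=\{c\mid\text{the constraint is weakly saturated in }\mathrm P(c)\},\\
E&=\{c\mid v_s(c)<v(c)\},\\
X&=\{c\mid v_s(c)=v(c),\ F_s^*(c)\ne F^*(c)\}.
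\end{aligned}
$$

After a Euclidean motion and a rescaling of the constraint, we can write $x=(y,z)$ and $c=(u,\lambda)$ in $\mathbb R^{n-1}\times\mathbb R$, the constraint being $z\ge0$. Define

$$
G(z)=\{y\mid (y,z)\in F_s\},\qquad I=\{z\mid G(z)\neq\emptyset\},\qquad h(u,z)=\sup_{y\in G(z)}(-u'y),
$$

and put $G=G(0)$, so that $F\cap H=G\times\{0\}$. If $G=\emptyset$, then $S=\emptyset$. Assume that $G\neq\emptyset$.

The nonempty sets $G(z)$ share their recession cone. Hence, the domains of the functions $h(\cdot,z)$, $z\in I$, have the common interior

$$
\Omega=\{u\mid u'd>0\text{ for all nonzero }d\in O^+G\}.
$$

For $u\in\Omega$, the supremum defining $h(u,z)$ is attained on a nonempty compact set (Corollary 13.3.4 and Theorems 23.4 and 23.5 in Ref. 13). Note that $\Omega=\mathbb R^{n-1}$ if $G$ is bounded. If $B$ denotes the domain of $h(\cdot,0)$, then $U\subset(\operatorname{cl}B)\times\mathbb R$, so that $U\setminus(\Omega\times\mathbb R)$ is null.

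For $u\in\Omega$ and $z\in I\setminus\{0\}$, let

$$
q_z(u)=\frac{h(u,z)-h(u,0)}z,\qquad g_+(u)=\sup_{z>0}q_z(u),\qquad g_-(u)=\inf_{z<0}q_z(u),
$$

with $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. The quotient $q_z(u)$ is continuous in $u$, and it is nonincreasing in $z$ because $h(u,\cdot)$ is concave. Therefore $g_+$ is lower semicontinuous (lsc), $g_-$ is upper semicontinuous (usc), and $g_+\le g_-$.

**Lemma 2.1.** Let $c=(u,\lambda)$, with $u\in\Omega$. The following statements hold:

(i) $c\in S$ if and only if $\lambda\ge g_+(u)$.

(ii) $c\in W$ if and only if $\lambda=g_+(u)=q_z(u)$ for some $z>0$.

(iii) $c\in E$ if and only if $\lambda>g_-(u)$.

(iv) $c\in X$ if and only if $\lambda=g_-(u)=q_z(u)$ for some $z<0$.

**Proof.** The least cost at level $z\in I$ is attained and equals $\psi(z)=\lambda z-h(u,z)$. Moreover,

$$
\psi(z)-\psi(0)=z\,(\lambda-q_z(u)).
$$

Saturation means that $\psi(z)\ge\psi(0)$ for all $z>0$, and it is weak when equality holds for some $z>0$. This gives (i) and (ii).

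If $c\in E\cup X$, then $\psi(z)\le v(c)\le\psi(0)$ for some $z<0$. On the other hand, whenever $\psi(z)\le\psi(0)$ for some $z<0$, we have $\lambda\ge q_z(u)\ge g_+(u)$, and so $v(c)=\psi(0)$. Thus, $c\in E$ exactly when $\psi(z)<\psi(0)$ for some $z<0$. Likewise, $c\in X$ exactly when this never happens but $\psi(z)=\psi(0)$ for some $z<0$. $\square$

We shall also use two known facts. First, a point $y$ is a strongly unique minimizer of $u'y$ on $G$ if and only if $u\in\operatorname{int}D(G,y)^0$ (Theorem 10.5 in Ref. 14). Second, if $F$ is a polytope and $c\neq0_n$, then a strongly saturated constraint is stably saturated and a nonsaturated constraint is stably nonsaturated (Propositions 5.1 and 5.2 in Ref. 1).

## 3. Realization

Let $g$ be a positively homogeneous function on $\mathbb R^{n-1}$. A *lower contact set* of $g$ is an $F_\sigma$ cone which is contained in the graph of $g$ and is covered by the graphs of countably many d.s. functions $p\le g$. *Upper contact sets* are defined in the same way, with $p\ge g$.

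**Lemma 3.1.** Let $g:\mathbb R^{n-1}\to\,]-\infty,+\infty]$ be lsc and positively homogeneous, with $g(0_{n-1})=0$, and let $W$ be a lower contact set of $g$. Then there exist d.s. functions $p_1\le p_2\le\cdots$ such that $\sup_kp_k=g$ and

$$
W=\{(u,g(u))\mid p_k(u)=g(u)\text{ for some }k\}.
$$

**Proof.** Since $g$ is bounded below on the unit sphere, the function

$$
f_k(u)=\Big(2k-\frac1k\Big)\|u\|-\sup_{\|w\|=1}\big\{(k-\min\{g(w),k\})\|u\|+k\,w'u\big\}
$$

is d.s. for $k=1,2,\dots$. If $\|u\|=1$, then

$$
f_k(u)=\inf_{\|w\|=1}\big\{\min\{g(w),k\}+k(1-w'u)\big\}-\frac1k .
$$

Taking $w=u$ we get $f_k(u)<g(u)$, and lower semicontinuity yields $f_k(u)\to g(u)$.

The trace of $W$ on the unit sphere is a countable union of compact sets. Intersecting them with the covering graphs, we can write $W=\bigcup_jW_j$, where $W_j$ is a closed cone contained in the graph of a d.s. function $\tilde p_j\le g$. Then $Z_j=\{u\mid(u,\tilde p_j(u))\in W_j\}$ is a closed cone, and

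$$
d_j(u)=\|u\|-\max\{w'u\mid w\in Z_j,\ \|w\|\le1\}
$$

is a nonnegative d.s. function which vanishes exactly on $Z_j$. Hence $\tilde p_j-d_j\le g$, with equality exactly on $Z_j$. It suffices to take $p_k=\max_{j\le k}\max\{f_j,\tilde p_j-d_j\}$. $\square$

**Proposition 3.1.** Given four sets $S,W,E,X\subset\mathbb R^n$, the following statements are equivalent:

(i) They are the four regions of the constraint $z\ge0$ in some system such that $F\cap H$ is nonempty, bounded and different from $F$.

(ii) The same holds with $F_s$ compact.

(iii) We have $S=\{(u,\lambda)\mid\lambda\ge g(u)\}$ for some lsc positively homogeneous function $g:\mathbb R^{n-1}\to\,]-\infty,+\infty]$ with $g(0_{n-1})=0$, and $W$ is a lower contact set of $g$. Moreover, either $E=X=\emptyset$, or $E=\{(u,\lambda)\mid\lambda>\hat g(u)\}$ for some finite usc positively homogeneous function $\hat g\ge g$ and $X$ is an upper contact set of $\hat g$.

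The case $E=X=\emptyset$ occurs exactly when the constraint is redundant.

**Proof.** Clearly, (ii) implies (i). Assume (i). Then $\Omega=\mathbb R^{n-1}$, the interval $I$ contains positive numbers, and every $q_z$ is d.s. By Lemma 2.1, $S$ is the epigraph of $g=g_+$. For any sequence $z_k\downarrow0$ in $I$ we also have

$$
W=\bigcup_k\{(u,q_{z_k}(u))\mid g(u)\le q_{z_k}(u)\}.
$$

These sets are closed cones, so that $W$ is a lower contact set of $g$. If the constraint is redundant, then $E=X=\emptyset$. Otherwise, $I$ contains negative numbers, $\hat g=g_-$ is finite, and the symmetric argument applies to $E$ and $X$. This proves (iii) and the last assertion.

Now assume (iii), with $E\neq\emptyset$. Lemma 3.1 provides d.s. functions $p_k\uparrow g$ associated with $W$. Applied to $-\hat g$, it also provides d.s. functions $\hat p_k\downarrow\hat g$ such that

$$
X=\{(u,\hat g(u))\mid\hat p_k(u)=\hat g(u)\text{ for some }k\}.
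$$

Choose finite sublinear functions $\omega_k$ such that $\omega_k+p_k$ and $\omega_k-\hat p_k$ are sublinear. Then choose numbers $\delta_k>0$ such that

$$
\sum_k\delta_k\Big(1+\max_{\|u\|=1}\big(|\omega_k(u)|+|p_k(u)|+|\hat p_k(u)|\big)\Big)<+\infty .
$$

Put $z_k=\sum_{j\ge k}\delta_j$ and $J=[-z_1,z_1]$, and define

$$
\chi(u,t)=\begin{cases}p_k(u),&\text{if }z_{k+1}<t\le z_k,\\ \hat p_k(u),&\text{if }-z_k\le t<-z_{k+1},\end{cases}
$$

$$
\tilde h(u,z)=\sum_k\delta_k\omega_k(u)+\int_0^z\chi(u,t)\,dt,\qquad z\in J.
$$

For fixed $z$, the function $\tilde h(\cdot,z)$ has the form $\sum_k\delta_k(\omega_k+\theta_kp_k)$ or $\sum_k\delta_k(\omega_k-\theta_k\hat p_k)$, with $\theta_k\in[0,1]$. It is therefore sublinear, and it is bounded on the unit sphere uniformly in $z$. For fixed $u$, the function $\chi(u,\cdot)$ is nonincreasing, because both sequences are monotone and $p_k\le g\le\hat g\le\hat p_l$ for all $k,l$. Thus $\tilde h(u,\cdot)$ is concave and continuous. Consequently,

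$$
F_s:=\{(y,z)\mid z\in J,\ -u'y\le\tilde h(u,z)\text{ for all }u\}
$$

is a compact convex set for which $I=J$ and $h=\tilde h$. Take any linear representation of $F_s$ and aggregate $z\ge0$ to it.

In this system, $q_z(u)$ is the mean of $\chi(u,\cdot)$ between $0$ and $z$. Hence $g_+=g$. Moreover, $q_z(u)=g(u)$ for some $z>0$ if and only if $p_k(u)=g(u)$ for some $k$. The corresponding assertions hold for $z<0$, with $\hat g$ and $\hat p_k$. By Lemma 2.1, the four regions are the prescribed ones.

If $E=X=\emptyset$, the same construction works with $J=[0,z_1]$ and without the functions $\hat p_k$. $\square$

**Corollary 3.1.** A set $S$ is the saturation region of a constraint with normal $a_s$, in some system such that $F\cap H$ is nonempty, bounded and different from $F$, if and only if $S$ is a closed cone, $S+\mathbb R_+a_s\subset S$ and $-a_s\notin S$. The constraint can be chosen nonredundant if and only if, in addition, $a_s\in\operatorname{int}S$.

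**Proof.** The three conditions say that $S$ is the epigraph of a function $g$ as in Proposition 3.1(iii). Indeed, if $S$ contained a line $\{u\}\times\mathbb R$, it would contain $\lim_j(u,-j)/j=-a_s$. We can always take $W=\{0_n\}$.

If $a_s\in\operatorname{int}S$, then $g\le M\|\cdot\|$ for some $M$, and we can take $\hat g=M\|\cdot\|$ and $X=\{0_n\}$. Conversely, for a nonredundant constraint, $E$ is open and $a_s\in E\subset S$. $\square$

The next examples show that neither the boundedness of the face nor the covering condition on $W$ can be omitted.

**Example 3.1.** Let $F=\{(y_1,y_2,z)\mid y_2\ge y_1^2,\ z\ge0\}$. Then $(u,\lambda)\in S$ if and only if $\lambda\ge0$ and either $u_2>0$ or $u=0_2$. This cone is not closed.

**Example 3.2.** Let $n=3$ and $g(u)=-\sqrt{|u_1|\,\|u\|}$. The epigraph of $g$ is a saturation region, and $c=(0,1,0)'$ lies on its boundary. No Lipschitz minorant of $g$ touches $g$ at $(0,1)'$. Hence, in *every* system with this saturation region and $F\cap H$ bounded, the constraint is strongly, but not stably, saturated in $\mathrm P(c)$.

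## 4. Almost Sure Stability

The boundary of the epigraph of an lsc function can have positive measure. We now show that the face $G$ determines how large $U$ can be. Let $R(G)$ be the set of those $u\in\mathbb R^{n-1}$ for which the problem $\inf\{u'y\mid y\in G\}$ is solvable but has no strongly unique solution.

**Proposition 4.1.** Let $G\subset\mathbb R^{n-1}$ be a nonempty closed convex set, and let $\mu$ be an absolutely continuous probability measure on $\mathbb R^n$. Then

$$
\sup\mu(U)=\mu(R(G)\times\mathbb R),
$$

where the supremum is taken over all the systems which contain the constraint $z\ge0$ and satisfy $F\cap H=G\times\{0\}$. The supremum does not change if we require the constraint to be nonredundant and, when $G$ is compact, $F$ to be compact.

**Proof.** For $y\in G$, let $O_y=\operatorname{int}D(G,y)^0$, and put $V=\bigcup_yO_y$. The open sets $O_y$ are pairwise disjoint, so that only countably many of them are nonempty. The sets $R(G)$ and $\Omega\setminus V$ differ by a null set. Let $\alpha=\mu((\Omega\setminus V)\times\mathbb R)$.

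If $u\in O_y$, then $y$ is the only minimizer of $u$ on $G$. Hence $(u,\lambda)\in S$ if and only if $(u,\lambda)\in D(F,(y,0))^0$. Thus, $U\cap(O_y\times\mathbb R)$ lies in the boundary of a convex set and is null. Since $U\setminus(\Omega\times\mathbb R)$ is null as well, we get $\mu(U)\le\alpha$.

If $\alpha=0$, any representation of $F_s=G\times[-1,1]$ attains the bound. So, let $0<\eta<\alpha$. By translation, we can assume that $0_{n-1}\in\operatorname{rint}G$. Write $h(u)=\sup_{y\in G}(-u'y)\ge0$.

Take a dense sequence $\{u^i\}$ in $\Omega$, and let $y^i$ be a minimizer of $u^i$ on $G$. Put $K_i=D(G,y^i)^0$. Since $K_i\setminus V\subset\operatorname{bd}K_i$ is null, there exist a compact set

$$
Q\subset\Omega\setminus\Big(V\cup\bigcup_iK_i\Big)
$$

and a number $M>0$ such that $\mu(Q\times\,]-M,M[\,)>\alpha-\eta$.

If $h(u)=0$, then $u'y$ is constant on $G$, and so $u\in K_1$. Hence $h>0$ on $Q$, and we can define $\rho=M/\min_Qh$. Let $F_s$ be the solution set of

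$$
\begin{aligned}
-u'y&\le(1+\rho z)\,h(u),\quad u\in B,\\
-u'y&\le(1-\rho z)\,h(u),\quad u\in Q,\\
z&\le1/\rho .
\end{aligned}\tag{2}
$$

For $z\ge0$, the first family says that $y\in(1+\rho z)G$. At $z=0$, it implies the second family. Therefore $F\cap H=G\times\{0\}$, and $F$ is compact if $G$ is. The constraint $z\ge0$ is nonredundant, because $(0_{n-1},-1/\rho)\in F_s$.

For $u\in Q$, the second family in (2) yields $g_+(u)\le-\rho h(u)\le-M$. Thus,

$$
Q\times\,]-M,M[\ \subset S.
$$

On the other hand, given $i$, we have $-u'y^i<h(u)$ for all $u\in Q$, because $Q\cap K_i=\emptyset$. By the compactness of $Q$, the point $((1+\rho z)y^i,z)$ satisfies (2) for small $z>0$. Hence $g_+(u^i)\ge\rho h(u^i)$.

Now let $(u,\lambda)\in Q\times\,]-M,M[$. Along a subsequence we have $u^i\to u$, and so $\rho h(u^i)\to\rho h(u)\ge M>\lambda$. By Lemma 2.1, the costs $(u^i,\lambda)$ eventually lie outside $S$. Therefore $(u,\lambda)\in U$, and $\mu(U)>\alpha-\eta$. $\square$

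**Corollary 4.1.** The set $U$ is null for every system with face $G$ if and only if $R(G)$ is null. This is the case if $G$ has at most countably many extreme points, and in particular if $n=2$ or $G$ is quasipolyhedral. If $G$ is a Euclidean ball of dimension at least two, then $\sup\mu(U)=1$.

**Proof.** The first assertion follows by taking $\mu=\gamma$. Every $u\in\Omega$ is minimized at an extreme point $y$ of $G$, so that $\Omega\setminus V$ is covered by the corresponding null sets $\operatorname{bd}D(G,y)^0$. This gives the second assertion. For a ball of dimension at least two, $V=\emptyset$ and $\Omega=\mathbb R^{n-1}$. $\square$

If $F$ is semialgebraic, then so is $S$, and $U$ is null. The following example shows that smooth data and the Slater condition do not suffice.

**Example 4.1.** Let $\Theta$ be a closed nowhere dense subset of the circle $\mathbb R/2\pi\mathbb Z$, and let $\kappa\ge0$ be a $C^\infty$ function on the circle with zero set $\Theta$. Put $u(\theta)=(\cos\theta,\sin\theta)'$. Given $M>0$, consider the system in $\mathbb R^3$

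$$
z\ge0,\qquad u(\theta)'y+Mz\ge-1,\qquad u(\theta)'y-Mz\ge-1-\kappa(\theta),
$$

where $\theta$ ranges over the circle. The feasible set is compact, $(0,0,1/(2M))'$ is a Slater point, $z\ge0$ is nonredundant, and $G$ is the unit disc.

If $\theta\in\Theta$, the last family gives $g_+(u(\theta))\le-M$. If $\theta\notin\Theta$, the last family is slack at $(-u(\theta),0)$. Then $(-(1+Mz)u(\theta),z)$ is feasible for small $z>0$, and $g_+(u(\theta))\ge M$.

Consider any positive multiple of $(u(\theta),\lambda)$, with $\theta\in\Theta$ and $|\lambda|<M$. For such a cost, the optimal solution is unique and $z\ge0$ is strongly, but not stably, saturated. The Gaussian measure of these costs tends to $1$ as $M\to\infty$ and the length of $\Theta$ tends to $2\pi$.

This phenomenon depends on the exact position of $H$. Keep $F_s$ fixed and replace $z\ge0$ with $z\ge b$. Denote the resulting sets by $S_b$, $U_b$ and $U_b(\varepsilon)$; they are empty if $b\notin I$. Perturbing all the right-hand sides at random is known to regularize parametric LP (Ref. 15). For our question, one right-hand side is enough.

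**Proposition 4.2.** (i) The set $U_b$ is null for all but countably many $b\in\mathbb R$.

(ii) If $F_s$ is compact, with diameter $\Delta$, then

$$
\int_{\mathbb R}\gamma(U_b(\varepsilon))\,db\le7n^2\Delta\,\varepsilon\qquad\text{for all }\varepsilon>0 .
$$

**Proof.** (i) For $b\in I$, let $g_b$ be the function $g_+$ corresponding to the level $b$. Let $A_b$ be the set of points of $U_b\cap(\Omega\times\mathbb R)$ which do not lie on the graph of $g_b$. Then $A_b$ is a Borel set and $U_b\setminus A_b$ is null. Since $g_b$ is lsc, every $(u,\lambda)\in A_b$ satisfies $\lambda>g_b(u)$.

If $b<\tilde b$ belong to $I$, concavity gives

$$
g_{\tilde b}(u)\le\frac{h(u,\tilde b)-h(u,b)}{\tilde b-b}\le g_b(u),\qquad u\in\Omega,
$$

and the middle term is continuous in $u$. Hence $A_b\subset\operatorname{int}S_{\tilde b}$, so that $A_b\cap A_{\tilde b}=\emptyset$. Only countably many pairwise disjoint Borel sets can have positive measure.

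(ii) Let $\zeta(c)$ be the least value of $z$ on $F_s^*(c)$. For $b\in I$, we claim that $c\in S_b$ if and only if $\zeta(c)\le b$. In fact, if $\zeta(c)>b$, then the optimal set is $F_s^*(c)$, and it misses the level $b$. If $\zeta(c)\le b$, join a point of $F_s^*(c)$ with $z\le b$ to an optimal solution of the constrained problem. This segment meets the level $b$ at another optimal solution.

Hence, for fixed $c$, the values $b$ such that $c\in U_b(\varepsilon)$ lie in an interval whose length is at most the oscillation of $\zeta$ on the ball with center $c$ and radius $\varepsilon$. We now bound this oscillation.

Fix $x^0\in F_s$ and let $f(c)=\max_{x\in F_s}c'(x^0-x)$. This convex function is $\Delta$-Lipschitz, and $\partial f(c)=x^0-F_s^*(c)$. Given $p\in\partial f(c)$, the function $\Phi(w)=f(c+w)-f(c)-p'w$ is convex and nonnegative. If $\|w\|<\varepsilon$, $\tilde p\in\partial f(c+w)$ and $\|d\|=1$, then

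$$
\Phi(w+\varepsilon d)\ge\varepsilon(\tilde p-p)'d .
$$

The ball of radius $2\varepsilon$ is contained in the convex hull of the points $\pm\eta e_i$, where $\eta=2\varepsilon\sqrt n$ and $e_1,\dots,e_n$ is the canonical basis. Therefore

$$
\varepsilon\|\tilde p-p\|\le\Sigma(c):=\sum_{i=1}^n\big[f(c+\eta e_i)+f(c-\eta e_i)-2f(c)\big],
$$

and the oscillation is at most $2\Sigma(c)/\varepsilon$.

The function $t\mapsto\int f(c+te_i)\,d\gamma(c)$ has second derivative

$$
\int c_i\,\partial_if(c+te_i)\,d\gamma(c)\le\Delta\sqrt{2/\pi}.
$$

Thus $\int\Sigma\,d\gamma\le n\eta^2\Delta\sqrt{2/\pi}$. The conclusion follows from Fubini's theorem, since $8\sqrt{2/\pi}<7$. $\square$

## 5. Finite Systems

The bound in Proposition 4.2(ii) does not depend on the number of constraints. We now show that this number matters greatly when $b_s$ is fixed.

The lower bound in (1) rests on a deformed product of polygons, in the sense of Ref. 10, built from the inequalities of Example 3.1 in Ref. 1. The repeated folding is an idea used in Refs. 16 and 17 to approximate the disc and the parabola. For a positive integer $k$, let

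$$
\tau_k(t)=\operatorname{dist}(kt,2\mathbb Z),\qquad t\in[0,1].
$$

This function is affine, with slope $\pm k$, on each interval $[j/k,(j+1)/k]$. It takes the values $0$ and $1$ at the two endpoints of such an interval, and $\tau_k\circ\tau_l=\tau_{kl}$.

**Lemma 5.1.** Let $r,k\ge1$ be integers and $N=k^r$. There exists a system of $r(k+1)+3$ inequalities in the variables $y^1,\dots,y^r\in\mathbb R^2$ and $z\in\mathbb R$, one of them being $z\ge0$, whose solution set is a polytope with the following property. For the objective $ty^r_1+(1-t)y^r_2$, $t\in[0,1]$, the constraint $z\ge0$ is strongly saturated if $\tau_N(t)<1/2$, and nonsaturated if $\tau_N(t)>1/2$.

**Proof.** For $y\in\mathbb R^2$, let $\varphi(y,t)=ty_1+(1-t)y_2-t(1-t)$. Put $y^0=(1-z,z)'$, and consider the system

$$
\begin{aligned}
&0\le z\le1,\qquad y^r_1+y^r_2\le1,\\
&k^2\varphi(y^i,j/k)\ge\varphi(y^{i-1},\tau_k(j/k)),\qquad i=1,\dots,r,\quad j=0,\dots,k.
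\end{aligned}\tag{3}
$$

Note that $\varphi(y,0)=y_2$ and $\varphi(y,1)=y_1$. The inequalities with $j=0$ and $j=k$ show, by induction, that $y^i\in\mathbb R^2_+$ for all $i$. Hence $y^r$ is bounded. The inequalities with $j=0$ and $j=1$ bound $y^{i-1}$ in terms of $y^i$. Thus, the solution set is bounded.

Take a solution of (3). The function $t\mapsto k^2\varphi(y^i,t)-\varphi(y^{i-1},\tau_k(t))$ is affine on each interval $[j/k,(j+1)/k]$, because the quadratic terms cancel. It is nonnegative at the endpoints, and so on the whole of $[0,1]$. Iterating, and writing $\tau=\tau_N(t)$, we obtain

$$
N^2\varphi(y^r,t)\ge\varphi(y^0,\tau)=\tau^2+z(1-2\tau).\tag{4}
$$

We claim that, for every $t$ and each $z\in\{0,1\}$, some solution of (3) with this value of $z$ gives equality in (4). Let $w(\xi)=((1-\xi)^2,\xi^2)'$, so that $\varphi(w(\xi),t)=(t-\xi)^2$. Choose an interval $[l/N,(l+1)/N]$ containing $t$, and let $\xi$ be its endpoint with $\tau_N(\xi)=z$. Put

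$$
\xi_i=\tau_{k^{r-i}}(\xi),\qquad y^i=w(\xi_i),\qquad i=0,\dots,r.
$$

Then $y^0=w(z)=(1-z,z)'$, as required, and $y^r_1+y^r_2\le1$. Since $\xi_{i-1}=\tau_k(\xi_i)$, the remaining inequalities in (3) read

$$
k^2(j/k-\xi_i)^2\ge\big(\tau_k(j/k)-\tau_k(\xi_i)\big)^2,
$$

and they hold because $\tau_k$ is $k$-Lipschitz. Finally,

$$
N^2\varphi(y^r,t)=N^2(t-\xi)^2=(\tau-z)^2=\tau^2+z(1-2\tau),
$$

which proves the claim.

The objective differs from $\varphi(y^r,t)$ by a constant. Hence, by (4) and the claim, every optimal solution has $z=0$ if $\tau<1/2$, and $z=1$ if $\tau>1/2$. $\square$

**Proposition 5.1.** Let $n\ge3$, $m\ge n+4$, $r=\lfloor(n-1)/2\rfloor$ and $\varepsilon>0$. Then (1) holds. The lower bound remains valid if only bounded feasible sets are admitted.

**Proof.** For the upper bound, we first show that $U$ is covered by at most $2\binom mr$ hyperplanes through the origin. This is clear if $G=\emptyset$. It is also clear if $F$ contains a line, since $S$ is then orthogonal to that line. So, assume that neither case occurs.

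If $F\subset H$, put $z_0=0$. Otherwise, choose $z_0>0$ in $I$ such that no vertex of $F$ satisfies $0<z\le z_0$. Let $c=(u,\lambda)\in U$. Since $G$ is polyhedral, $B$ is the closed cone $(O^+G)^0$, and so $u\in B$.

If $u\notin\Omega$, then $u$ is orthogonal to an extreme ray of the pointed cone $O^+G=O^+G(z_0)$.

Suppose that $u\in\Omega$. Then $F\not\subset H$, since otherwise $c\in\Omega\times\mathbb R\subset\operatorname{int}S$. The vertices of $F\cap\{z\le z_0\}$ lie at the levels $0$ and $z_0$, and its recession cone is $O^+G\times\{0\}$. Hence $h(u,\cdot)$ is affine on $[0,z_0]$, and $g_+=q_{z_0}$ is continuous on $\Omega$. By Lemma 2.1, $c\in U$ forces $\lambda=q_{z_0}(u)$. It follows that $(y,z_0)\in F^*(c)$ for some vertex $y$ of $G(z_0)$. This point is not a vertex of $F$, so it lies in the relative interior of an edge of $F$. Since it is optimal, $c$ is orthogonal to that edge.

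We thus need one hyperplane for each vertex and each extreme recession ray of $G(z_0)$. This polyhedron is described in $\mathbb R^{n-1}$ by at most $m-1$ inequalities. By homogenization, its vertices and extreme recession rays correspond to the vertices of a polytope of dimension $d\le n-1$ with at most $m$ facets. If $d=0$, there is one such vertex. If $d\ge1$, the upper bound theorem (Ref. 18) bounds their number by

$$
\binom{m-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{m-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}\le2\binom mr .
$$

Every point of $U(\varepsilon)$ is at distance less than $\varepsilon$ from $U$. The $\varepsilon$-neighborhood of a hyperplane has Gaussian measure at most $\varepsilon\sqrt{2/\pi}$. Therefore

$$
\gamma(U(\varepsilon))\le2\varepsilon\binom mr\le2\varepsilon\Big(\frac{em}r\Big)^r .
$$

For the lower bound, let $k=\lfloor(m-5)/r\rfloor-1$. Since $m\ge2r+5$, we have $k\ge1$ and

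$$
r(k+1)+5\le m\le r(k+2)+4\le7rk .
$$

Take the polytope of Lemma 5.1 and, if $n$ is even, form its product with $[0,1]$. We get a polytope $C\subset\mathbb R^n$ described by at most $m$ inequalities. Write $x=(\bar x,\hat x)$, with $\bar x=y^r$, and accordingly $c=(\bar c,\hat c)$. For $\delta>0$, let

$$
C_\delta=\{(\bar x,\delta\hat x)\mid(\bar x,\hat x)\in C\}.
$$

The constraint $z\ge0$ has the same classification for $c$ on $C_\delta$ as for $(\bar c,\delta\hat c)$ on $C$.

Given $\bar c=(c_1,c_2)'\in\operatorname{int}\mathbb R^2_+$, put $t=c_1/(c_1+c_2)$. If $\tau_N(t)\ne1/2$, then the classification for $(\bar c,0_{n-2})$ on $C$ is the one given by Lemma 5.1, and it is stable by the last fact recalled in Section 2. Hence, for any fixed $\hat c$, it is also the classification for $c$ on $C_\delta$ when $\delta$ is small enough.

The function $\tau_N(t)-1/2$ changes its sign across each of the $N$ rays

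$$
L_l=\Big\{\bar c\in\operatorname{int}\mathbb R^2_+\ \Big|\ t=\frac{2l-1}{2N}\Big\},\qquad l=1,\dots,N.
$$

Suppose that $\bar c\in\mathbb R^2$ is at distance less than $\varepsilon$ from some $L_l$. Then the open $\varepsilon$-disc around $\bar c$ contains two points of $\operatorname{int}\mathbb R^2_+$ at which this function has opposite signs. Keeping $\hat c$ fixed, we conclude that $c\in U(\varepsilon)$ for $C_\delta$ whenever $\delta$ is small enough. By Fatou's lemma,

$$
\Pi(n,m,\varepsilon)\ge\gamma\Big\{c\ \Big|\ \operatorname{dist}\Big(\bar c,\bigcup_lL_l\Big)<\varepsilon\Big\}.\tag{5}
$$

The derivative of $t\mapsto\arctan(t/(1-t))$ is at least $1$ on $]0,1[$. Hence, the angle between any two of the rays is at least $1/N$. Let $\beta=\min\{\varepsilon,1/(2N)\}$. For each $l$, consider the sector formed by the points of the unit disc whose angle with $L_l$ is less than $\beta$. These $N$ sectors are disjoint, and their points are at distance less than $\varepsilon$ from the rays. Each of them has planar Gaussian measure $(1-e^{-1/2})\beta/\pi\ge\beta/8$. From (5) we obtain

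$$
\Pi(n,m,\varepsilon)\ge\frac{N\beta}8\ge\frac1{16}\min\{1,\varepsilon N\},
$$

and $N=k^r\ge(m/(7r))^r$. $\square$

For $n=2$, the first part of the proof covers $U$ by two lines, so that $\gamma(U(\varepsilon))\le2\varepsilon$ whatever the number of constraints. The dimension $n=3$ is therefore the threshold in both LP and LSIP. Observe finally that the polytopes $C_\delta$ are thin. We do not know whether the exponent in (1) remains the same for feasible sets with a bounded ratio of circumradius to inradius.
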